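# Near-optimal estimation of smooth functionals in Euclidean random shift models with arbitrary known noise of finite variance

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $X_1,\dots,X_n$ be i.i.d. copies of $X=\theta+\xi$, where $\theta\in\mathbb R^d$ is unknown and the noise $\xi$ has a known distribution with finite second moment. For all $s>0$ and $0<\delta\le1/8$, we find how many observations are needed to estimate each functional in the unit ball of the Hölder space $C^s$ with root mean squared error $\delta$. Up to constants depending on $s$ and a power of $\log((d+\mathbb E\|\xi\|^2)/\delta)$, the answer is the least $m$ such that $\|V_m\|\vee(\operatorname{tr}V_m)^s\le\delta^2$, where $V_m$ is the covariance of Pitman's estimator. No density, Fisher information or Poincaré inequality is assumed. The lower bound comes from a theorem on general i.i.d. models with parameter in a totally bounded subset of a Hilbert space. If each functional in the unit ball of $C^s$ can be estimated with error $\delta\le 1/8$, then, under every prior, the parameter itself can be estimated with error $\delta^{1/s}$. This holds up to factors, in the error and in the sample size, that are polylogarithmic in the metric entropy and the rescaled diameter.

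**Keywords** Smooth functionals · Minimax lower bounds · Random shift model · Pitman estimator · Rate distortion

## 1 Introduction

Location models are among the few in which optimal estimation is understood for every sample size. Pitman [20] found the best equivariant estimator, and Girshick and Savage [9] proved that it is minimax. Its covariance $V_n$ gives the exact minimax risk $\langle V_nu,u\rangle$ for each linear functional $\langle\theta,u\rangle$. Unlike the Cramér–Rao bound, this formula needs no regularity. For smooth densities, $nV_n$ approaches the inverse Fisher information, while for uniform noise on a cube $V_n$ is of order $n^{-2}$.

For nonlinear functionals of a high-dimensional parameter, the risk also depends on the smoothness $s$ of the functional. This was discovered for Gaussian white noise in [11, 17, 18]. For standard Gaussian noise in $\mathbb R^d$, Koltchinskii and Zhilova [14] showed that the minimax mean squared error is of order $(n^{-1}\vee(d/n)^s)\wedge1$. In [15], the starting point of the present paper, they extended the upper bound to noise satisfying a Poincaré inequality, such as uniform noise on a convex body. Upper bounds under moment assumptions followed in [4, 12].

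Matching lower bounds have been proved for regular models. Koltchinskii and Wahl [13] treated log-concave densities whose potential has a bounded Lipschitz Hessian. Koltchinskii and Li [12] treated models whose Kullback–Leibler divergence is locally bounded by the squared distance. Outside such classes the Gaussian rate can be wrong, even for Poincaré noise.

We show that Pitman's covariance governs smooth functionals as well as linear ones. For every known noise distribution in $\mathbb R^d$ with finite second moment, the optimal mean squared error, in the range below $1/64$, is
$$\|V_n\|\vee(\operatorname{tr}V_n)^s,$$
up to a polylogarithmic change of the sample size (Theorem 1). The upper bound is an application of the estimator of [12]. The new part is the lower bound. It is derived from Theorem 2, which uses no translation structure and also applies when the noise distribution is a nuisance parameter.

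The main difficulty lies in the range $s>2$, where bias reduction is needed. In this range, two well separated sets in high dimensions need not be separated by any functional of bounded $C^s$-norm (Remark 2). A hard testing problem therefore does not provide a hard functional. We use the rate distortion problem for an arbitrary prior to find large families of almost orthogonal directions, and we build smooth functionals from these directions.

## 2 Random shift models

Let $H$ be a separable Hilbert space. Write $s=k+\rho$ with an integer $k\ge0$ and $\rho\in(0,1]$. As in [15], Fréchet derivatives are measured in the operator norm and
$$\|f\|_{C^s}:=\max_{0\le j\le k}\|f^{(j)}\|_{L_\infty}\vee\sup_{x\ne y}\frac{\|f^{(k)}(x)-f^{(k)}(y)\|}{\|x-y\|^\rho}.$$
The signs $\lesssim,\asymp$ hide numerical constants, and $\lesssim_s,\asymp_s$ hide constants depending only on $s$. The same convention applies to $C$ and $C_s$.

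Let $X_i=\theta+\xi_i$, where $\theta\in\mathbb R^d$ and the $\xi_i$ are i.i.d. copies of a r.v. $\xi$ with known distribution and $\mathbb E\|\xi\|^2<\infty$. The norm is Euclidean. We study
$$R_s(n):=\sup_{\|f\|_{C^s}\le1}\ \inf_T\ \sup_{\theta}\ \mathbb E_\theta\big(T(X_1,\dots,X_n)-f(\theta)\big)^2.\tag{1}$$

Let $\Gamma_m:=(X_2-X_1,\dots,X_m-X_1)$. Pitman's estimator and its covariance are
$$\hat\theta_m:=X_1-\mathbb E(\xi_1\mid\Gamma_m),\qquad V_m:=\operatorname{Cov}(\hat\theta_m).$$
This estimator is unbiased. Every equivariant estimator has the form $X_1-h(\Gamma_m)$, so the second moment matrix of its error dominates $V_m$. Discarding an observation, or averaging over $j$ disjoint subsamples, gives
$$V_{m+1}\preceq V_m,\qquad V_{jm}\preceq V_m/j.\tag{2}$$

To estimate $f(\theta)$, let $q$ be the least odd integer larger than $2(s\vee1)$. Compute Pitman estimators $\hat\theta^{(1)},\dots,\hat\theta^{(k+q)}$ from disjoint subsamples of size $m$, and let $\tilde\theta$ be the coordinatewise median of the last $q$ of them. Following [12], set
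$$T_f:=\sum_{j=0}^k\frac1{j!}f^{(j)}(\tilde\theta)\big[\hat\theta^{(1)}-\tilde\theta,\dots,\hat\theta^{(j)}-\tilde\theta\big].\tag{3}$$

**Proposition 1** *If $\operatorname{tr}V_m\le1$, then*
$$\sup_{\|f\|_{C^s}\le1}\sup_\theta\mathbb E_\theta(T_f-f(\theta))^2\lesssim_s\|V_m\|\vee(\operatorname{tr}V_m)^s.$$

### 2.1 Known noise

Define
$$n_s(\delta):=\min\{n\ge1:R_s(n)\le\delta^2\},\qquad m_s(\delta):=\min\{m\ge1:\|V_m\|\vee(\operatorname{tr}V_m)^s\le\delta^2\}.$$
Our main result says that estimator (3) is nearly optimal whatever the noise is.

**Theorem 1** *Let $\xi$ be any r.v. in $\mathbb R^d$ with known distribution and $\mathbb E\|\xi\|^2<\infty$. For all $s>0$ and $\delta\in(0,1/8]$,*
$$m_s(\delta)\,\log^{-14}\Big(\frac{d+\mathbb E\|\xi\|^2}{\delta}\Big)\ \lesssim_s\ n_s(\delta)\ \lesssim_s\ m_s(\delta).$$

This identifies the smoothness threshold above which nonlinear functionals can be estimated as well as linear ones.

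**Corollary 1** *Let the dimension and the noise depend on $n$, with $d+\mathbb E\|\xi\|^2\le n^{O(1)}$. Suppose that, for some $a,b>0$ and every sequence $N=n^{1+o(1)}$,*
$$\|V_N\|=n^{-a+o(1)},\qquad\operatorname{tr}V_N=n^{-b+o(1)}.$$
*Then $R_s(n)=n^{-(a\wedge sb)+o(1)}$. If $s>a/b$, there are $n'=n-o(n)$ and estimators $\hat T_f$ based on $n$ observations such that*
$$\sup_{\|f\|_{C^s}\le1}\sup_\theta\mathbb E_\theta\big(\hat T_f-f(\theta)-\langle f'(\theta),\hat\theta_{n'}-\theta\rangle\big)^2=o(\|V_n\|).$$

For standard Gaussian noise and $d\asymp n^\gamma$ with $0<\gamma<1$, the threshold $a/b$ is the value $1/(1-\gamma)$ of [14, 15]. In the next two examples the noise has a bounded Poincaré constant, but the answer is different.

*Example 1* Let $\xi$ be uniform on $[-\sqrt3,\sqrt3]^d$. Then $\hat\theta_m$ is the coordinatewise midrange and $V_m=\frac{6}{(m+1)(m+2)}I_d$. Hence
$$m_s(\delta)\asymp\delta^{-1}\vee d^{1/2}\delta^{-1/s}.$$
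This is the square root of the sample size required by the bound of [15]. For $d\asymp n^\gamma$ with $0<\gamma<2$, the threshold is $2/(2-\gamma)$.

*Example 2* Let $\xi$ be uniform on the unit sphere, $d\ge2$. If $\theta$ is known to lie in a given countable set, one observation determines it a.s. Thus no finite packing gives a nontrivial lower bound.

The component of $\xi_1$ in the span of $\Gamma_m$ is determined by $\Gamma_m$, and the orthogonal component is conditionally symmetric. So $\operatorname{tr}V_m$ is the expected squared distance from $0$ to the affine hull of $\xi_1,\dots,\xi_m$. It is at most $1/m$ and vanishes for $m>d$. For $m\le cd$, with a small numerical $c>0$, it is of order $1/m$ by the standard bound on the smallest singular value ([21], Chapter 4). Since $V_m$ is a multiple of the identity,
$$m_s(\delta)\asymp d\wedge\big((d\delta^2)^{-1}\vee\delta^{-2/s}\big).$$

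*Remark 1* We have not optimized the exponent $14$, but it cannot be less than $1$. Take $d=1$, $\delta=1/8$ and $p=1/256$. Let $\xi$ be $N(0,\tau^2)$ with probability $p$ and $0$ otherwise. The estimator $f(X_1)$ shows that $n_s(\delta)=1$. On the other hand, $V_m\ge p^m\tau^2/m$, so $m_s(\delta)\gtrsim\log\tau$ as $\tau\to\infty$.

Theorem 1 reduces the problem to evaluating $V_m$, which is a question about $\theta$ alone. See [10] for finite sample bounds on location estimation in terms of smoothed Fisher information.

### 2.2 Unknown noise and general models

Now let the observations be i.i.d. from $P_t$, where $t\mapsto P_t$ is a Markov kernel between standard Borel spaces. The parameter of interest is a Borel function $\theta=\theta(t)$ with values in a totally bounded set $\Theta\subset H$. For instance, $t$ could consist of a location and an unknown noise distribution. Define $R_s(n)$ by (1), with the last supremum taken over $t$. Let $\mathcal N(\Theta,\varepsilon)$ be the least number of balls of radius $\varepsilon$ covering $\Theta$.

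**Theorem 2** *Let $s>0$ and $\delta\in(0,1/8]$, and let $\ell\ge2$ satisfy*
$$\operatorname{diam}\Theta\le e^\ell\delta^{1/s},\qquad\log\mathcal N(\Theta,\delta^{1/s})\le e^\ell.$$
*Suppose that $R_s(n)\le\delta^2$ and $N\ge C\ell^9n$, where $C$ is a large enough numerical constant. Then, for every prior $\Pi$, there is an estimator $\check\theta$ based on $N$ observations with*
$$\int\mathbb E_t\|\check\theta-\theta(t)\|^2\,\Pi(dt)\lesssim_s\ell^5\delta^{2/s}.$$
*If the model is dominated, one estimator satisfies this bound for all $t$.*

For the unit ball of $\mathbb R^d$, one can take $\ell\asymp_s\log(d/\delta)$. By comparison, the constructions of estimators from pairwise tests by Le Cam [16] and Birgé [3] pay the local metric entropy, which is of order $d$ here.

As an application, fix any model whose metric entropy grows polynomially and whose largest Bayes risk for $\theta$ is at least $cN^{-b}$ for all $N$, with $b,c>0$. Apply Theorem 2 with $\delta^{2/s}$ a small multiple of $n^{-b}(\log n)^{-9b-5}$. For some $c'>0$ and all large $n$, it gives
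$$R_s(n)\ge c'n^{-sb}(\log n)^{-s(9b+5)}.$$
So $R_s(n)=O(1/n)$ forces $s\ge1/b$. Nemirovski [17, 18] proved necessary conditions of this type for Gaussian white noise.

Theorem 2 also shows that, up to logarithms, there are only two obstacles to estimating smooth functionals: polynomials of degree less than $s$, and the parameter itself. Define $R^{\rm pol}(n)$ as in (1), with $f$ ranging over the polynomials $\sum_{j\le k}M_j[x,\dots,x]$ whose $j$-linear forms satisfy $\|M_j\|\le1$. Let $R^{\rm par}(n)$ be the minimax mean squared error for $\theta$.

**Corollary 2** *Suppose the model is dominated and $\Theta$ lies in the unit ball. For some integer $C_s$,*
$$R_s(C_sn)\lesssim_sR^{\rm pol}(n)+R^{\rm par}(n)^s.$$
*Conversely, under the assumptions of Theorem 2, $R^{\rm pol}(N)+R^{\rm par}(N)^s\lesssim_s\ell^{5s}\delta^2$.*

*Remark 2* The sets $\{\pm d^{-1/2}\}^d$ and $\{0,\pm(2/d)^{1/2}\}^d$ are at distance $\sqrt2-1$. Each carries a product measure whose coordinates have mean $0$ and variance $1/d$. If $2<s\le3$ and $\|f\|_{C^s}\le1$, replacing one coordinate at a time shows that the two expectations of $f$ differ by $O(d^{1-s/2})$. So no such $f$ separates the sets by a constant. Obstructions of this kind go back to Nemirovski and Semenov [19].

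*Remark 3* Theorem 2 is false with $N=n$. Let $\theta$ lie on the unit sphere of $\mathbb R^d$. Suppose an observation consists of $\theta$ and an independent uniform point $\omega$ of the sphere, in random order. For the uniform prior and one observation, the Bayes risk for $\theta$ is $1/2$. Now estimate $f(\theta)$ by whichever of the two observed values of $f$ is farther from $\mathbb Ef(\omega)$. The error is at most $2|f(\omega)-\mathbb Ef(\omega)|$. The Poincaré inequality on the sphere then gives $R_s(1)\le4/(d-1)$ for all $s\ge1$.

## 3 Proofs

We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $I$ for mutual information. If an event has probability $p$ under $P$ and $p'$ under $Q$, the data processing inequality gives
$$\mathrm{KL}(P\|Q)\ge p\log(1/p')-\log2.\tag{4}$$

**Lemma 1** *Let $q$ be odd and $2\le p<q$. Let $\eta$ be the coordinatewise median, in a fixed orthonormal basis, of $q$ i.i.d. copies of a r.v. $\zeta$ in $H$. Then $(\mathbb E\|\eta\|^p)^{2/p}\le C_{p,q}\mathbb E\|\zeta\|^2$.*

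*Proof* Let $v_i:=\mathbb E\zeta_i^2$. For $x^2\ge v_i$, Chebyshev's inequality and a union bound give $\mathbb P\{|\eta_i|>x\}\le2^q(v_i/x^2)^{q/2}$. Hence $\|\eta_i^2\|_{L_{p/2}}\le C_{p,q}v_i$. Sum over $i$. □

We begin with the proof of Proposition 1.

*Proof* Let $v:=\operatorname{tr}V_m$, $h:=\theta-\tilde\theta$ and $\eta_i:=\hat\theta^{(i)}-\theta$. Given $\tilde\theta$, the mean of $T_f$ is the Taylor polynomial of $f$ at $\tilde\theta$, evaluated at $\theta$. It is within $\|h\|^s$ of $f(\theta)$. For $M:=f^{(j)}(\tilde\theta)$,
$$M[h+\eta_1,\dots,h+\eta_j]-M[h,\dots,h]=\sum_{i=1}^jM[h+\eta_1,\dots,h+\eta_{i-1},\eta_i,h,\dots,h].$$
In the $i$-th summand, integrate over $\eta_i$ first. This shows that the conditional variance of the $j$-th term of (3) is at most
$$C_s\|V_m\|(\|h\|^2+v)^{j-1}.\tag{5}$$
By Lemma 1, $\mathbb E\|h\|^p\lesssim_sv^{p/2}$ for $0\le p\le2(s\vee1)$. Since $v\le1$, the claim follows. □

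We turn to Theorem 2. The plan is to give the statistician a hint about $\theta$ and then to remove it gradually. Lemma 2 shows that, if smooth functionals can be estimated, the data carry information about almost orthogonal families of hypotheses. Lemmas 3 and 4 deduce that a hint about which new data say little can be compressed. Lemma 5 uses this to halve the information in the hint.

Until the proof of Theorem 2 is complete, its assumptions are in force. Increasing $\ell$ by a bounded factor, we may assume that it is an integer and $\ell\ge8$. Put
$$\varepsilon:=(8\delta)^{1/s}\le1,\qquad\alpha:=2^{-11}\ell^{-2},\qquad r_0:=C_s\varepsilon/\alpha,$$
where $C_s\ge1$ is large enough. Since $e^2<8$,
$$(\operatorname{diam}\Theta)^2\le8^\ell r_0^2.\tag{6}$$

Call a $C^\infty$ functional $g:H\to[0,1]$ *admissible* if $\|g^{(j)}\|_{L_\infty}\le\varepsilon^{-j}$ for $1\le j\le k+1$. In this case $\|g\|_{C^s}\le2\varepsilon^{-s}=1/(4\delta)$. So $n$ observations give an estimator of $g(\theta)$ with mean squared error at most $1/12$ for all $t$. It errs by $1/2$ or more with probability at most $1/3$. By Hoeffding's inequality, for odd $q$ the median $T$ of $q$ independent copies satisfies
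$$\sup_t\mathbb P_t\{|T-g(\theta)|\ge1/2\}\le e^{-q/18}.\tag{7}$$

Let $q_0$ be the least odd integer with $e^{-q_0/18}\le\alpha/(128\ell)$, so that $q_0\lesssim\log\ell$. A *block* is a sample of $q_0n$ observations. Fix a $C^\infty$ function $\varphi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$.

The next lemma is related to the lower bounds of [17, 18, 14], which use disjoint bumps around the points of a packing. Here the hypotheses are priors that may be spread much more widely than their means, and the bumps overlap.

**Lemma 2** *Let $y\in H$ and $r\ge r_0$. Let $e_1,\dots,e_M$ be unit vectors with $\langle e_u,e_v\rangle\le\alpha$ for $u\ne v$, and let $\Pi_1,\dots,\Pi_M$ be priors with*
$$\int\langle\theta-y,e_u\rangle\,d\Pi_u\ge r,\qquad\int\|\theta-y\|^2\,d\Pi_u\le\ell r^2.$$
*Let $Q_u$ be the law of a block when $t\sim\Pi_u$. Then, for a numerical constant $C_0$ and every probability measure $Q$,*
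$$\log M\le C_0\ell\big(\max_u\mathrm{KL}(Q_u\|Q)+1\big).$$

*Proof* By translation, assume $y=0$. For $x\in H$, define the list
$$\Lambda(x):=\{u:\langle x,e_u\rangle\ge r/4\ \text{ and }\ \|x\|\le8\ell r\}.$$
If it has $m$ elements, then $mr/4\le8\ell r\|\sum_{u\in\Lambda(x)}e_u\|$. Squaring gives $m^2/16\le64\ell^2(m+\alpha m^2)$. Since $64\ell^2\alpha=1/32$,
$$|\Lambda(x)|\le1/\alpha\quad\text{for all }x\in H.\tag{8}$$

For $S\subset\{1,\dots,M\}$, set
$$\Phi_u(x):=\varphi\Big(\frac{\langle x,e_u\rangle}r\Big)\Big(1-\varphi\Big(\frac{\|x\|^2}{(8\ell r)^2}\Big)\Big),\qquad g_S:=\varphi\Big(\sum_{u\in S}\Phi_u\Big).$$
We have $\|\Phi_u^{(j)}\|_{L_\infty}\lesssim_sr^{-j}$ for $j\le k+1$. Also, $\Phi_u$ vanishes near $x$ unless $u\in\Lambda(x)$. By (8) and the chain rule, $\|g_S^{(j)}\|_{L_\infty}\lesssim_s(\alpha r)^{-j}$. Thus $g_S$ is admissible if the constant in $r_0$ is large enough.

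Let $U$ be uniform on $\{1,\dots,M\}$, let $t\sim\Pi_U$, and let $Z$ be a block from $P_t$. Consider the event
$$G:=\{\langle\theta,e_U\rangle\ge r/2,\ \|\theta\|\le4\ell r\},$$
on which $\Phi_U(\theta)=1$. If $p:=\mathbb P\{\langle\theta,e_U\rangle\ge r/2\}$, the Cauchy–Schwarz inequality gives $r\le r/2+r\sqrt{p\ell}$, so $p\ge1/(4\ell)$. By Markov's inequality, $\mathbb P\{\|\theta\|>4\ell r\}\le1/(16\ell)$. Hence $\mathbb P(G)\ge1/(8\ell)$.

Given $Z$, draw $t'$ from the conditional law of $t$, independently of $(U,t)$, and put $\theta':=\theta(t')$. Then $(t',Z)$ has the same law as $(t,Z)$. If $g_S(\theta)=1$ and $g_S(\theta')=0$, any estimator based on $Z$ errs by at least $1/2$ for one of these two values. So (7) gives, for every $S$,
$$\mathbb P\{g_S(\theta)=1,\ g_S(\theta')=0\}\le\alpha/(64\ell).$$

Now choose $S$ at random, including each index independently with probability $\alpha/2$. On $G\cap\{U\notin\Lambda(\theta')\}$, the conditional probability that $S$ contains $U$ and misses $\Lambda(\theta')$ is at least $\alpha/4$, by (8). In that case $g_S(\theta)=1$ and $g_S(\theta')=0$. Therefore $\mathbb P(G\cap\{U\notin\Lambda(\theta')\})\le1/(16\ell)$, and
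$$\mathbb P\{U\in\Lambda(\theta')\}\ge1/(16\ell).$$

Suppose instead that $Z\sim Q$ is independent of $U$, and generate $t'$ from $Z$ by the same kernel. Then $\{U\in\Lambda(\theta')\}$ has probability at most $1/(\alpha M)$. The divergence between the two joint laws of $(U,Z,t')$ is $M^{-1}\sum_u\mathrm{KL}(Q_u\|Q)$. By (4),
$$\log(\alpha M)\le16\ell\big(\max_u\mathrm{KL}(Q_u\|Q)+\log2\big).$$
Since $\log(1/\alpha)\lesssim\ell$, the lemma follows. □

The next lemma restates the classical optimality conditions of rate distortion theory [2, 5]. They decompose a measure into sub-Gaussian pieces. Related decompositions with controlled entropy appear in [1, 6].

Let $U$ take finitely many values $u$, with probabilities $p_u>0$, and let $c_u\in H$. For $\lambda>0$, define
$$F(\lambda):=\inf_\nu\Big(-\sum_up_u\log z_u(\nu)\Big),\qquad z_u(\nu):=\int e^{-\lambda\|c_u-y\|^2}\nu(dy),$$
where $\nu$ ranges over finitely supported probability measures on $H$.

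**Lemma 3** *For each $\lambda>0$, there is a r.v. $Y$ in $H$, generated from $U$ by a Markov kernel and taking at most one more value than $U$, with the following properties. For $D(\lambda):=\mathbb E\|c_U-Y\|^2$,*
$$F(\lambda)=I(U;Y)+\lambda D(\lambda),\qquad F(2\lambda)\le F(\lambda)+\lambda D(\lambda).\tag{9}$$
*For every value $y$ of $Y$, every unit vector $e$ and every $x>0$,*
$$\mathbb P\{\langle c_U-y,e\rangle\ge x\mid Y=y\}\le e^{-\lambda x^2}.\tag{10}$$

*Proof* Projecting the atoms of $\nu$ onto the convex hull of the points $c_u$ does not decrease any $z_u$. For $\nu$ supported on this hull, the vectors $(z_u(\nu))_u$ form the convex hull of a compact set. So the infimum is attained, and Carathéodory's theorem bounds the number of atoms. Fix such a minimizer $\nu$ and write $z_u=z_u(\nu)$.

Differentiating along the segment from $\nu$ to the point mass at $y$ gives
$$\sum_up_ue^{-\lambda\|c_u-y\|^2}/z_u\le1\quad\text{for all }y\in H.\tag{11}$$
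The $\nu$-average of the left side is $1$, so equality holds at the atoms of $\nu$. Define
$$\mathbb P\{Y=y\mid U=u\}:=\nu\{y\}e^{-\lambda\|c_u-y\|^2}/z_u.$$
Then $Y\sim\nu$, and computing $I(U;Y)$ gives the identity in (9). Using the same $\nu$ for $2\lambda$, we get
$$F(2\lambda)\le F(\lambda)-\sum_up_u\log\mathbb E\big(e^{-\lambda\|c_u-Y\|^2}\mid U=u\big).$$
Jensen's inequality completes the proof of (9).

For an atom $y$, inequality (11) at the point $y+xe$ reads
$$\mathbb E\big(e^{2\lambda x\langle c_U-y,e\rangle}\mid Y=y\big)\le e^{\lambda x^2}.$$
Markov's inequality gives (10). □

**Lemma 4** *Let $(U,t)$ have any joint law, with $U$ taking finitely many values. Given $(U,t)$, let $Z$ be a block from $P_t$. Put $c_U:=\mathbb E(\theta\mid U)$ and $W:=\mathbb E\|\theta-c_U\|^2$. For a numerical constant $C_1$ and every $\lambda>0$, the r.v. $Y$ of Lemma 3 satisfies*
$$I(U;Y)+\lambda\mathbb E\|c_U-\mathbb E(c_U\mid Y)\|^2\le\lambda\Big(2r_0^2+\frac{8W}\ell\Big)+C_1\ell^6\big(I(U;Z)+1\big).\tag{12}$$

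*Proof* Let $Q_u$ be the law of $Z$ given $U=u$, and let $Q$ be the law of $Z$. Put
$$\kappa_u:=\mathrm{KL}(Q_u\|Q),\qquad w_u:=\mathbb E(\|\theta-c_u\|^2\mid U=u).$$
Then $\mathbb E\kappa_U=I(U;Z)$ and $\mathbb Ew_U=W$. Fix a value $y$ of $Y$ and let $a_u:=\|c_u-y\|$. Call $u$ *exceptional* if
$$a_u^2>r_0^2+\frac{8w_u}\ell+\frac{8C_0\ell(\kappa_u+1)}{\lambda\alpha^2}.$$
For $r=2^jr_0$, $j\ge0$, let $G_r$ be the set of exceptional $u$ with $r<a_u\le2r$. These sets contain all the exceptional values.

For $u\in G_r$, put $e_u:=(c_u-y)/a_u$. Then $\mathbb E(\langle\theta-y,e_u\rangle\mid U=u)=a_u\ge r$. Since $\ell\ge8$,
$$\mathbb E(\|\theta-y\|^2\mid U=u)=a_u^2+w_u\le4r^2(1+\ell/8)\le\ell r^2.$$
Moreover, $C_0\ell(\kappa_u+1)\le\lambda\alpha^2r^2/2$.

Choose a maximal subset of $G_r$ whose vectors $e_u$ have pairwise inner products at most $\alpha$. Apply Lemma 2 to the laws of $t$ given $U=u$. It shows that this subset has at most $e^{\lambda\alpha^2r^2/2}$ elements. By maximality, each $u\in G_r$ satisfies $\langle c_u-y,e_v\rangle\ge\alpha r$ for some $v$ in the subset. So (10) yields
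$$\mathbb P\{U\in G_r\mid Y=y\}\le e^{-\lambda\alpha^2r^2/2}.$$
The contribution of the exceptional values to $\mathbb E(a_U^2\mid Y=y)$ is therefore at most
$$\sum_r4r^2e^{-\lambda\alpha^2r^2/2}\lesssim\frac1{\lambda\alpha^2}.$$
Adding the other values and averaging over $y$, we obtain, for every $\lambda>0$,
$$D(\lambda)\le r_0^2+\frac{8W}\ell+\frac{C\ell^5(I(U;Z)+1)}\lambda.$$

By (9),
$$F(\lambda)\le F(8^{-\ell}\lambda)+\sum_{i=1}^{3\ell}2^{-i}\lambda D(2^{-i}\lambda).$$
The points $c_u$ lie in the closed convex hull of $\Theta$. Taking $\nu$ to be a point mass at one of them and using (6), we get $F(8^{-\ell}\lambda)\le\lambda r_0^2$. Thus $F(\lambda)$ is at most the right side of (12). By (9), it is at least the left side. □

Fix a prior $\Pi$. Let $t\sim\Pi$ and, given $t$, let $Z_1,Z_2,\dots$ be independent blocks. Put $\mathcal F_j:=\sigma(Z_1,\dots,Z_j)$. A *hint at time $j$* is a r.v. $U$ with finitely many values whose conditional law given $(t,Z_1,Z_2,\dots)$ depends only on $(t,Z_1,\dots,Z_j)$. Its *cost* and its *error* are
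$$J:=I(U;t\mid\mathcal F_j),\qquad W:=\mathbb E\|\theta-\mathbb E(\theta\mid U,\mathcal F_j)\|^2.$$
Set
$$C_2:=9e^{16},\qquad\bar W:=C_2\ell r_0^2,\qquad L:=\lceil2(4+8C_2)C_1\ell^6\rceil.$$

**Lemma 5** *Suppose there is a hint at time $j$ with cost $J$ and error $W\le\bar W$. Then there is a hint at some time $i<j+L$ with cost at most $(J+L)/2$ and error at most $(1+8/\ell)W+4r_0^2$.*

*Proof* Let $U$ be the given hint. By the chain rule and data processing,
$$\sum_{i=j}^{j+L-1}I(U;Z_{i+1}\mid\mathcal F_i)=I(U;Z_{j+1},\dots,Z_{j+L}\mid\mathcal F_j)\le J.$$
Choose $i$ whose term is at most $J/L$. Let $c:=\mathbb E(\theta\mid U,\mathcal F_i)$, so that $\mathbb E\|\theta-c\|^2\le W$. Apply Lemma 4 to $(U,t,Z_{i+1})$ conditionally on $\mathcal F_i$, with
$$\lambda:=C_1\ell^6(J/L+1)/r_0^2.$$

The kernel from $U$ to $Y$ can be chosen $\mathcal F_i$-measurably if we add $\lambda r_0^2$ to the right side of (12). Indeed, after labelling the values of $Y$ by integers, the kernel is a stochastic matrix of fixed size, and the left side of (12) is continuous in this matrix. We take the first rational stochastic matrix, in a fixed enumeration, that satisfies the relaxed inequality. Generate $Y$ from this kernel by independent randomization. Then $Y$ is a hint at time $i$, and averaging gives
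$$I(U;Y\mid\mathcal F_i)+\lambda\mathbb E\|c-\mathbb E(c\mid Y,\mathcal F_i)\|^2\le\lambda(4r_0^2+8W/\ell).$$

Since $\mathbb E(\theta\mid U,Y,\mathcal F_i)=c$, the error of $Y$ equals
$$\mathbb E\|\theta-c\|^2+\mathbb E\|c-\mathbb E(c\mid Y,\mathcal F_i)\|^2\le W+4r_0^2+8W/\ell.$$
By data processing, its cost is at most
$$I(U;Y\mid\mathcal F_i)\le(4+8C_2)C_1\ell^6(J/L+1)\le(J+L)/2.\qquad\square$$

We can now prove Theorem 2.

*Proof* *Step 1: a cheap hint.* Cover $\Theta$ by $\mathcal N(\Theta,\delta^{1/s})$ balls of radius $\delta^{1/s}$. The index of the first ball containing $\theta$ is a hint at time $0$, with cost at most $e^\ell$ and error at most $r_0^2$. Apply Lemma 5 repeatedly, $2\ell$ times. This is allowed because all the errors stay below
$$(1+8/\ell)^{2\ell}(1+8\ell)r_0^2\le\bar W.$$
We obtain a hint $U$ at a time $j\le2\ell L$, with error at most $\bar W$ and cost at most $L+4^{-\ell}e^\ell\le L+1$.

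*Step 2: removing the hint.* Let $c:=\mathbb E(\theta\mid U,\mathcal F_j)$ and $r^2:=200\bar W$. By Markov's inequality, with probability at least $0.98$ both
$$\mathbb P\{\|c-\theta\|\le r\mid t,\mathcal F_j\}\ge\tfrac12\quad\text{and}\quad\mathrm{KL}\big(\mathcal L(U\mid t,\mathcal F_j)\,\|\,\mathcal L(U\mid\mathcal F_j)\big)\le100(L+1).$$
On this event, (4) shows that an independent draw from $\mathcal L(c\mid\mathcal F_j)$ is within $r$ of $\theta$ with probability at least $e^{-200(L+1)}/4$. Such draws use only the data. Make $M:=\lceil20e^{200(L+1)}\rceil$ of them. Move each by at most $r$ to a fixed countable dense subset of $H$, and call the resulting points candidates. With probability at least $0.97$, some candidate is within $2r$ of $\theta$.

For a candidate $y$, let $g_y(x):=1-\varphi(\|x-y\|^2/(16r^2))$. This functional equals $1$ for $\|x-y\|\le2r$ and $0$ for $\|x-y\|\ge3r$. It is admissible because $r\ge r_0$. Apply (7) to new observations, with $q$ the least odd integer exceeding $18\log(100M)$. With probability at least $0.99$, all $M$ values $g_y(\theta)$ are then estimated with error less than $1/2$. Output the first candidate whose estimate exceeds $1/2$, or any fixed point if there is none.

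By Fubini's theorem, the auxiliary randomness can be fixed. We have shown that, for every prior, some estimator based on $N_0\lesssim n\ell^7\log\ell$ observations is within $3r$ of $\theta$ with probability at least $24/25$. Neither $N_0$ nor $r$ depends on the prior.

*Step 3: mean squared error.* We reweight the prior, as in boosting [8]. Let $\Pi_1:=\Pi$. For $i=1,\dots,3\ell$, let $\check\theta_i$ be the estimator of Step 2 for $\Pi_i$, computed from its own sample. Put
$$\beta_i(t):=\mathbb P_t\{\|\check\theta_i-\theta\|>3r\},$$
and let $\Pi_{i+1}$ be the probability measure proportional to $(1+8\beta_i)\Pi_i$. Let $B$ be the number of $i$ with $\|\check\theta_i-\theta\|>3r$. Under $\Pi$,
$$\mathbb E\,9^B=\int\prod_{i=1}^{3\ell}(1+8\beta_i)\,d\Pi\le(33/25)^{3\ell}.$$
Hence $\mathbb P\{B\ge3\ell/2\}\le(11/25)^{3\ell}\le8^{-\ell}$.

Select the first $\check\theta_i$ that has more than half of the estimators within distance $6r$, or $\check\theta_1$ if there is none. Let $\check\theta$ be its projection onto the closed convex hull of $\Theta$. If $B<3\ell/2$, then $\|\check\theta-\theta\|\le9r$. By (6),
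$$\mathbb E\|\check\theta-\theta\|^2\le81r^2+r_0^2\lesssim_s\ell^5\delta^{2/s}.$$
The number of observations used is $3\ell N_0\lesssim\ell^9n$.

Finally, suppose a probability measure $\mu$ dominates the model. The estimators with values in the closed convex hull of $\Theta$ form a weakly compact convex subset of $L_2(\mu^{\otimes N};H)$. On this set each risk is convex and norm continuous, hence weakly lower semicontinuous. By the minimax theorem [7], the minimax risk equals the supremum of the Bayes risks over finitely supported priors. This proves the last claim. □

To pass from Bayes risks to $V_N$, we need a quantitative form of the argument of [9]. We return to the shift model and put $\sigma^2:=1\vee\mathbb E\|\xi\|^2$.

**Lemma 6** *Let $N\ge5$, let $\theta$ be uniform on $[-A,A]^d$, and let $B$ be a matrix with $d$ columns and $\|B\|\le1$. Let $\mathcal R$ be the Bayes mean squared error for $B\theta$ based on $N$ observations. Then*
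$$\big(\operatorname{tr}BV_NB^\top\big)^{1/2}\le\mathcal R^{1/2}+C\sigma\big(\sigma\sqrt d/A\big)^{1/4}.$$

*Proof* Let $\eta$ be the coordinatewise median of $\xi_1,\dots,\xi_5$. By Lemma 1, $\mathbb E\|\eta\|^4\lesssim\sigma^4$. Since $\eta-\xi_1$ is a function of $\Gamma_N$, the data are equivalent to $(\theta+\eta,\Gamma_N)$. Thus $\mathcal R$ is the least mean squared error of predicting $B\eta$ from $(\theta+\eta,\Gamma_N)$. Because $\theta$ is independent of the noise, $\operatorname{tr}BV_NB^\top$ is the least mean squared error of predicting $B\eta$ from $(\theta,\Gamma_N)$.

Put $\tau:=\sigma\sqrt d/A$. The total variation distance between the laws of $(\theta+\eta,\eta,\Gamma_N)$ and $(\theta,\eta,\Gamma_N)$ is at most $\mathbb E\|\eta\|_{\ell_1}/(2A)\lesssim\tau$.

Replace the target $B\eta$ by $B\eta\,\mathbf 1\{\|\eta\|\le x\}$. This changes each of the two root mean squared errors by at most $C\sigma^2/x$. For the truncated target, predictors may be taken of norm at most $x$, so the two least mean squared errors differ by at most $Cx^2\tau$. Now choose $x=\sigma\tau^{-1/4}$. □

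Next we prove Theorem 1.

*Proof* Let $m=jm_s(\delta)$. By (2), $\operatorname{tr}V_m\le1$ and
$$\|V_m\|\vee(\operatorname{tr}V_m)^s\le\delta^2j^{-(1\wedge s)}.$$
For a large enough $j$ depending only on $s$, Proposition 1 gives the upper bound.

For the lower bound, let $n:=n_s(\delta)$ and $\delta_*:=\delta\wedge\delta^{1/s}$. Take $A:=C\sqrt d\,\sigma^5\delta_*^{-4}$, with $C\ge1$ so large that the last term in Lemma 6 is at most $\delta_*$. Restrict the parameter to $\Theta=[-A,A]^d$, which does not increase $R_s(n)$. The assumptions of Theorem 2 then hold with
$$\ell\asymp_s\log\big((d+\mathbb E\|\xi\|^2)/\delta\big).$$
Let $N:=\lceil C_s\ell^9\rceil n$ with a large $C_s$. Theorem 2 and Lemma 6, with $B$ the identity, give
$$\operatorname{tr}V_N\lesssim_s\ell^5\delta^{2/s}.\tag{13}$$

We claim that also
$$\|V_N\|\lesssim_s\ell^5\delta^2.\tag{14}$$
If $\delta$ is bounded below by a positive constant depending on $s$, this follows from (13). So we may assume that $\delta$ is small.

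Fix a unit vector $u$. Let $\psi$ be a nondecreasing $C^\infty$ function with $\psi(x)=x$ on $[-2,2]$ and $\psi'=0$ outside $[-3,3]$. The functionals
$$\psi_j(\theta):=\psi(\langle\theta,u\rangle-j),\qquad j\in\mathbb Z,\ |j|\le A\sqrt d+1,$$
have $C^s$-norms bounded in terms of $s$. Take medians of independent estimators, each based on $n$ observations, using a number of them of order $\ell$. This gives estimators $\hat\psi_j$ that are all within $C_s'\delta\le1/2$ of their targets, except with probability at most $\delta^2/(A^2d)$.

Output $j+\hat\psi_j$ for the first $j$ with $|\hat\psi_j|\le1$, and output $0$ if there is no such $j$. Outside the exceptional event, the integer nearest to $\langle\theta,u\rangle$ qualifies. Also, any qualifying $j$ has $|\psi_j(\theta)|\le3/2$, so that $\psi_j(\theta)=\langle\theta,u\rangle-j$. The output is then within $C_s'\delta$ of $\langle\theta,u\rangle$. On the exceptional event, the error is $O(A\sqrt d)$.

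The mean squared error is therefore $\lesssim_s\delta^2$ on $\Theta$, and at most $N$ observations were used. Lemma 6 with $B=u^\top$ gives $\langle V_Nu,u\rangle\lesssim_s\delta^2$. This proves (14).

By (2), (13) and (14), there is an integer $j\lesssim_s\ell^5$ with $\|V_{jN}\|\le\delta^2$ and $\operatorname{tr}V_{jN}\le\delta^{2/s}$. Hence $m_s(\delta)\le jN\lesssim_s\ell^{14}n_s(\delta)$. □

We give the proof of Corollary 1.

*Proof* Proposition 1 gives the upper bound on $R_s(n)$. Suppose that $R_s(n)\le\delta^2:=n^{-(a\wedge sb)-c}$ along a subsequence, for some $c>0$. By Theorem 1 and (2), $\|V_N\|\vee(\operatorname{tr}V_N)^s\le\delta^2$ for some $N$ of order $n\log^{14}n$. This contradicts the assumptions.

Let $s>a/b$. Since $a\ge b$, we have $s>1$. Take $m=\lfloor n/\log n\rfloor$ in (3). In the term $j=1$ only, replace $\hat\theta^{(1)}$ by the Pitman estimator $\hat\theta_{n'}$ of the unused observations, and call the result $\hat T_f$. The centered linear term is $\langle f'(\tilde\theta),\hat\theta_{n'}-\theta\rangle$, and $\|f'(\tilde\theta)-f'(\theta)\|\le\|\tilde\theta-\theta\|^{1\wedge(s-1)}$. Put $v:=\operatorname{tr}V_m$. By (5) and Lemma 1, the second moment in the corollary is
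$$\lesssim_s\|V_{n'}\|v^{1\wedge(s-1)}+\|V_m\|v+v^s=o(\|V_n\|).\qquad\square$$

It remains to prove Corollary 2.

*Proof* Take the coordinatewise median of $q$ independent, nearly minimax estimators of $\theta$, with $q$ as in (3). Project it onto the unit ball and round it to a countable dense subset of that ball. By Lemma 1, the resulting $\tilde\theta$ satisfies $\mathbb E_t\|\tilde\theta-\theta\|^{2s}\lesssim_sR^{\rm par}(n)^s$, up to an arbitrarily small additive term. The Taylor polynomial of $f$ at $\tilde\theta$ has coefficients of norm $\lesssim_s1$, and its value at $\theta$ is within $\|\tilde\theta-\theta\|^s$ of $f(\theta)$. Estimating this value from $n$ new observations gives the first bound.

For the converse, multiply a polynomial from the definition of $R^{\rm pol}$ by $1-\varphi(\|x\|^2/4)$. The product agrees with the polynomial on the unit ball and has $C^s$-norm $\lesssim_s1$. Hence $R^{\rm pol}(N)\lesssim_s\delta^2$. Theorem 2 bounds $R^{\rm par}(N)$. □
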